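\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A short proof of the stability radius formulas\\ for transport networks with a common velocity}
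\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Hastir, Jacob and Wagener computed the stability radii, under static output feedback, of stable transport networks whose components share one velocity profile. We give a short, self-contained proof of their theorem: the complex radius for any induced norm, and the real radius for the spectral norm. The hard ingredient, which their proof quotes, is the second singular value formula of Qiu, Bernhardsson, Rantzer, Davison, Young and Doyle. We prove it by maximizing the quotient of a Hermitian form by the modulus of a symmetric form and expanding to second order. Neither perturbation theory for singular values nor normal forms are needed.

\section{Introduction and main results}
This paper concerns the network of transport equations
\begin{equation}\tag{$\Sigma$}\label{sys}
\begin{aligned}
\frac{\partial x}{\partial t}(\xi,t)&=-\frac{\partial}{\partial\xi}\big(\lambda_0(\xi)x(\xi,t)\big)+P_0(\xi)\lambda_0(\xi)x(\xi,t),\qquad x(\xi,0)=x_0(\xi),\\
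\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]u(t)&=-K(\lambda_0x)(0,t)-L(\lambda_0x)(1,t),\\
y(t)&=-K_y(\lambda_0x)(0,t)-L_y(\lambda_0x)(1,t),
\end{aligned}
\end{equation}
for $\xi\in[0,1]$ and $t\ge0$, over $\KK\in\{\RR,\CC\}$. The state space is $\Lp^2([0,1];\KK^n)$, and there are $m\le n$ inputs and $k$ outputs. The velocity $\lambda_0$ is a positive scalar function with $\lambda_0,\lambda_0^{-1}\in\Lp^\infty([0,1])$. The other coefficients are $P_0\in\Lp^\infty([0,1];\KK^{n\times n})$, $K,L\in\KK^{n\times n}$ and $K_y,L_y\in\KK^{k\times n}$. Throughout, $K$ is invertible.

Applications of such equations are described in \cite{BC}. Hastir, Jacob and Zwart \cite{HJZ} represented \eqref{sys} as a discrete-time system in order to solve an optimal control problem. Hastir, Jacob and Wagener \cite{HJW} used that representation to show that the stability radii of \eqref{sys} equal those of a finite-dimensional system, for which they quote the formulas in \cite[Sec.~5.3]{HP}. Most of the difficulty lies in the quoted formula for real perturbations, which is due to Qiu, Bernhardsson, Rantzer, Davison, Young and Doyle \cite{Q}. Our aim is a short proof of the main theorem of \cite{HJW} that includes a proof of this formula.

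We recall the setting of \cite{HJW}. Let $P$ be the absolutely continuous solution of $P'=P_0P$, $P(0)=I$, and put
\begin{equation}\label{mat}
A=-K^{-1}LP(1),\qquad B=-K^{-1}\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right],\qquad C=-K_yA-L_yP(1),\qquad D=-K_yB.
\end{equation}
For $\FF\in\{\RR,\CC\}$ and $\Delta\in\FF^{m\times k}$, let $(\Sigma^\Delta)$ denote \eqref{sys} with the feedback $u=\Delta y$. States are complex-valued if $\KK$ or $\FF$ is $\CC$. When $I-\Delta D$ is invertible, we write
\[
A_\Delta=A+B(I-\Delta D)^{-1}\Delta C.
\]
In that case $(\Sigma^\Delta)$ has a unique solution for every initial state, as we check in Section~\ref{sec:sol}.

\begin{definition}
Let $I-\Delta D$ be invertible. We call $(\Sigma^\Delta)$ \emph{asymptotically stable} if every solution tends to zero in $\Lp^2$. We call it \emph{exponentially stable} if there are $c,\omega>0$ such that every solution satisfies $\|x(\cdot,t)\|_{\Lp^2}\le c\,\mathrm{e}^{-\omega t}\|x_0\|_{\Lp^2}$ for $t\ge0$.
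\end{definition}

\begin{proposition}[{\cite[Prop.~1.2]{HJW}}]\label{prop:stab}
Let $I-\Delta D$ be invertible. Each of the two stability properties holds if and only if the spectrum $\sigma(A_\Delta)$ lies in the open unit disc $\DD$.
\end{proposition}

We therefore simply say \emph{stable}. Stability of \eqref{sys} refers to $\Delta=0$ and means that $\sigma(A)\subset\DD$.

Matrix norms are the operator norms induced by fixed norms on the input and output spaces. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

\begin{definition}
Let \eqref{sys} be stable. A matrix $\Delta$ is \emph{destabilizing} if $I-\Delta D$ is singular or $(\Sigma^\Delta)$ is not stable. The \emph{stability radius} over $\FF$ is
\[
r_\FF=\inf\{\|\Delta\|:\Delta\in\FF^{m\times k}\text{ is destabilizing}\}.
\]
\end{definition}

For $M\in\CC^{k\times m}$ and $\gamma\in(0,1]$ we set
\[
M_\gamma=\begin{bmatrix}\Re M&-\gamma\Im M\\ \gamma^{-1}\Im M&\Re M\end{bmatrix}\in\RR^{2k\times2m},
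\]
with entrywise real and imaginary parts. The second largest singular value is denoted by $\sigma_2$.

\begin{theorem}\label{thm:main}
Let \eqref{sys} be stable and let $G(z)=C(zI-A)^{-1}B+D$.
\begin{enumerate}
\item[(a)] For arbitrary norms on $\CC^m$ and $\CC^k$,
\[
r_\CC^{-1}=\max_{z\in\partial\DD}\|G(z)\|.
\]
\item[(b)] Let the norms be Euclidean and let $D$ be real, as it is when $\KK=\RR$. Then
\[
r_\RR^{-1}=\max\Big\{\|D\|,\ \max_{z\in\partial\DD}\ \inf_{\gamma\in(0,1]}\sigma_2\big(G(z)_\gamma\big)\Big\}.
\]
If $m=1$ or $k=1$, then also
\[
r_\RR^{-1}=\max\Big\{\|D\|,\ \max_{z\in\partial\DD}\dist\big(\Re G(z),\RR\Im G(z)\big)\Big\}.
\]
\item[(c)] The term $\|D\|$ may be omitted in (b). Without it, the formulas in (b) hold for Euclidean norms whether or not $D$ is real.
\end{enumerate}
All maxima over $\partial\DD$ are attained.
\end{theorem}

Parts (a) and (b) are \cite[Thm.~1.4]{HJW}, where the real radius is defined for $\KK=\RR$. Part (c) is a by-product of the proof.

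The difficult step is to show that $\inf_\gamma\sigma_2(M_\gamma)$ gives the exact size of the smallest real $\Delta$ with $\det(I-\Delta M)=0$, and not only a bound. The proof in \cite{Q} minimizes over $\gamma$ and then constructs $\Delta$ from singular vectors. It distinguishes an interior minimum, a minimum at $\gamma=1$ and an infimum that is not attained, and it has to handle multiple singular values. Bernhardsson, Rantzer and Qiu \cite{BRQ} recast the problem in terms of a Hermitian form $h$ and a complex symmetric form $s$. Using normal forms for such pairs, they obtained a more general formula, for all real perturbation values. Further treatments are \cite[Sec.~4.4]{HP} and \cite{Kar}.

We use the same pair of forms, but we maximize the quotient $h/|s|$ over the cone $h\ge0$. The maximal value determines $\gamma$, and the second-order condition at a maximizer bounds $M_\gamma$ on a hyperplane. This is exactly what is needed to bound $\sigma_2(M_\gamma)$. The argument is the proof of Lemma~\ref{lem:key}. It uses no singular vectors, and neither multiplicities nor the position of an optimal $\gamma$ play a role. To our knowledge it is new. The remaining steps are known arguments, which we credit and prove in full. We take for granted only textbook facts, such as Schur's determinant formula, the maximum modulus principle and the Courant--Fischer theorem.

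\subsection*{Outline of this paper}
Section~\ref{sec:sol} solves the closed-loop equation and proves Proposition~\ref{prop:stab}. Section~\ref{sec:circle} reduces the stability radii to a question about a single matrix. Section~\ref{sec:mu} answers that question and ends with the proof of Theorem~\ref{thm:main}. An example and perspectives follow in Sections~\ref{sec:ex} and~\ref{sec:persp}.

\section{Solution formula and stability}\label{sec:sol}
A classical solution of $(\Sigma^\Delta)$ is a function $x\in\mathrm{C}^1([0,\infty);\Lp^2)$ with $\lambda_0x(\cdot,t)\in\Hs^1$ that satisfies the equations for all $t\geq0$. Solutions with arbitrary $\Lp^2$ initial states are defined by continuous extension. We compute them by the method of characteristics, after the changes of variables used in \cite{HJZ,HJW}.

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Put $p(\xi)=\int_0^\xi\lambda_0(\theta)^{-1}\,\mathrm{d}\theta$ and $\ell=p(1)$. The map $p:[0,1]\to[0,\ell]$ is bi-Lipschitz. The matrices $P(\xi)$ are invertible by Liouville's formula, and $P$ and $P(\cdot)^{-1}$ are Lipschitz. Hence
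\[
Vw=\lambda_0^{-1}P\cdot(w\circ p)
\]
defines an isomorphism from $\Lp^2([0,\ell])$ onto $\Lp^2([0,1])$, and $\lambda_0Vw\in\Hs^1$ if and only if $w\in\Hs^1$. For such $w$ the chain rule gives $-(\lambda_0Vw)'+P_0\lambda_0Vw=-Vw'$.

Substitute $x=Vw$. By \eqref{mat}, the input and output equations become
\[
w(0,t)=Aw(\ell,t)+Bu(t),\qquad y(t)=Cw(\ell,t)+Du(t).
\]
The feedback $u=\Delta y$ then means $u(t)=(I-\Delta D)^{-1}\Delta Cw(\ell,t)$. So $(\Sigma^\Delta)$ is equivalent to
\[
\partial_tw(\eta,t)=-\partial_\eta w(\eta,t),\qquad w(0,t)=A_\Delta w(\ell,t),\qquad w(\cdot,0)=w_0:=V^{-1}x_0.
\]
A classical solution is constant along characteristics. Thus $w(\eta,t)=f(\eta-t)$, where $f$ is determined by
\[
f=w_0\ \text{ on }(0,\ell],\qquad f(\eta-\ell)=A_\Delta f(\eta)\ \text{ for }\eta\le\ell.
\]
Conversely, if $w_0\in\Hs^1$ and $w_0(0)=A_\Delta w_0(\ell)$, then this $f$ is locally in $\Hs^1$ and defines a classical solution. Such $w_0$ are dense, so the formula gives the solution for every $w_0\in\Lp^2$. For $j\in\NN_0$ and $0\le\delta<\ell$ it yields
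\[
w(\cdot,j\ell+\delta)=A_\Delta^j\,w(\cdot,\delta),\qquad \|w(\cdot,\delta)\|_{\Lp^2}\le\max\{1,\|A_\Delta\|\}\,\|w_0\|_{\Lp^2}.
\]
If $\sigma(A_\Delta)\subset\DD$, then $\|A_\Delta^j\|$ decays geometrically, so the system is exponentially stable and hence asymptotically stable. If it is asymptotically stable, constant functions $w_0$ show that $A_\Delta^j\to0$, whence $\sigma(A_\Delta)\subset\DD$.
\end{proof}

\section{Reduction to the unit circle}\label{sec:circle}
The reduction is expressed through the usual $\mu$-values, see \cite[Sec.~4.4]{HP}.

\begin{definition}
For $M\in\CC^{k\times m}$ let
\[
\mu_\FF(M)=\big(\inf\{\|\Delta\|:\Delta\in\FF^{m\times k},\ \det(I-\Delta M)=0\}\big)^{-1}.
\]
\end{definition}

The next proposition is a discrete-time version of a standard characterization, cf.\ \cite[Thm.~5.3.3]{HP}. Its proof needs no continuity properties of $\mu_\FF$.

\begin{proposition}\label{prop:circle}
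If \eqref{sys} is stable, then
\[
r_\FF^{-1}=\max_{z\in\partial\DD}\mu_\FF(G(z))\ \ge\ \mu_\FF(D),
\]
and the maximum is attained.
\end{proposition}

\begin{proof}
Consider the polynomial
\[
\chi_\Delta(\zeta)=\det\begin{bmatrix}I-\zeta A&-\zeta B\\-\Delta C&I-\Delta D\end{bmatrix}.
\]
We have $\chi_\Delta(0)=\det(I-\Delta D)$. If this is nonzero, Schur's formula gives $\chi_\Delta(\zeta)=\chi_\Delta(0)\det(I-\zeta A_\Delta)$. By Proposition~\ref{prop:stab}, $\Delta$ is therefore destabilizing if and only if $\chi_\Delta$ has a zero in $\overline\DD$. In particular, the destabilizing matrices form a closed set that does not contain $0$.

With $G(\infty):=D$, the other Schur complement gives
\begin{equation}\label{schur}
\chi_\Delta(\zeta)=\det(I-\zeta A)\,\det\big(I-\Delta G(1/\zeta)\big),\qquad\zeta\in\overline\DD,
\end{equation}
and the first factor does not vanish. Hence $\mu_\FF(G(z))\le r_\FF^{-1}$ for $z\in\partial\DD$ and for $z=\infty$. This settles the case $r_\FF=\infty$.

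Otherwise, choose a destabilizing $\Delta\in\FF^{m\times k}$ of norm $r_\FF$ and a zero $\zeta_0\in\overline\DD$ of $\chi_\Delta$. For $0\le t<1$ the polynomial $\chi_{t\Delta}$ has no zero in $\overline\DD$. The maximum modulus principle for $1/\chi_{t\Delta}$ gives $\min_{\partial\DD}|\chi_{t\Delta}|\le|\chi_{t\Delta}(\zeta_0)|$. Letting $t\to1$, we find that $\chi_\Delta$ has a zero $\zeta_1\in\partial\DD$. By \eqref{schur}, $\mu_\FF(G(1/\zeta_1))\ge r_\FF^{-1}$.
\end{proof}

\section{Variational approach to the $\mu$-values}\label{sec:mu}
It remains to compute $\mu_\FF(M)$. We begin with two classical cases, cf.\ \cite{HP}.

\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item[(a)] If $M\in\FF^{k\times m}$, then $\mu_\FF(M)=\|M\|$ for arbitrary norms on $\FF^m$ and $\FF^k$.
\item[(b)] If $M\in\CC^{k\times m}$ with $m=1$ or $k=1$, then $\mu_\RR(M)=\dist(\Re M,\RR\Im M)$ for Euclidean norms.
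\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Delta Mv=v\ne0$, then $\|\Delta\|\|M\|\ge1$. Thus $\mu_\FF(M)\le\|M\|$. For $M\ne0$, choose a unit vector $v$ with $\|Mv\|=\|M\|$ and a functional $\varphi$ of norm one with $\varphi(Mv)=\|M\|$. Then $\Delta=v\varphi/\|M\|$ has norm $1/\|M\|$ and satisfies $\Delta Mv=v$.

(b) Regard $\Delta$, $\Re M$ and $\Im M$ as vectors in one Euclidean space. The equation $\det(I-\Delta M)=0$ says that $\langle\Delta,\Re M\rangle=1$ and $\langle\Delta,\Im M\rangle=0$. These conditions imply $\langle\Delta,d\rangle=1$, where $d$ is the component of $\Re M$ orthogonal to $\Im M$. If $d=0$, there is no solution. Otherwise $d/\|d\|^2$ is a solution of least norm. In both cases $\mu_\RR(M)=\|d\|$.
\end{proof}

The general real case rests on the following lemma. Its statement belongs to the theory of pairs of forms developed in \cite{BRQ}; our contribution is the proof.

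\begin{lemma}\label{lem:key}
Let $h(v)=v^*Hv$ and $s(v)=v^\top Sv$, where $H,S\in\CC^{m\times m}$, $H=H^*$ and $S=S^\top$. Suppose that
\begin{equation}\label{strict}
h(v)<|s(v)|\qquad\text{for all }v\in\CC^m\setminus\{0\}.
\end{equation}
Then there are $\beta\in[0,1)$ and a real subspace $W\subset\CC^m$ of real codimension at most one such that
\[
h(w)\le\beta\Re s(w)\qquad\text{for all }w\in W.
\]
\end{lemma}

\begin{proof}
If $h\le0$ everywhere, take $\beta=0$ and $W=\CC^m$. Otherwise consider $h/|s|$ on the compact set $\{v:\|v\|=1,\ h(v)\ge0\}$. By \eqref{strict} it is continuous there, and its maximum $\beta$ lies in $(0,1)$. By homogeneity, $h\le\beta|s|$ on all of $\CC^m$. Multiplying a maximizer by a suitable complex number, we obtain $v$ with $s(v)=1$ and $h(v)=\beta$. Put
\[
W=\{w\in\CC^m:\Im(v^\top Sw)=0\}.
\]
Fix $w\in W$ and let $t\to0$ through real values. The numbers
\[
s(v\pm tw)=1\pm2t\,v^\top Sw+t^2s(w)
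\]
have real part tending to $1$ and imaginary part $t^2\Im s(w)$. Their moduli therefore differ from their real parts by $O(t^4)$. Consequently,
\begin{align*}
2\beta+2t^2h(w)&=h(v+tw)+h(v-tw)\\
&\le\beta\,|s(v+tw)|+\beta\,|s(v-tw)|=2\beta+2t^2\beta\Re s(w)+O(t^4).
\end{align*}
Subtracting $2\beta$, dividing by $2t^2$ and letting $t\to0$ gives $h(w)\le\beta\Re s(w)$.
\end{proof}

\begin{remark}
The choice of the quotient matters. The difference $h-|s|$ may take its maximum over the unit sphere at a zero of $s$, where $|s|$ need not be smooth. A maximizer of the quotient lies in the cone $h\ge0$, where \eqref{strict} excludes such zeros.
\end{remark}

We can now derive the formula of \cite{Q}. Step~1 below is the easy inequality from \cite{Q}, and Step~2 is the passage to a pair of forms from \cite{BRQ}.

\begin{proposition}\label{prop:real}
For Euclidean norms and every $M\in\CC^{k\times m}$,
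\[
\mu_\RR(M)=\inf_{\gamma\in(0,1]}\sigma_2(M_\gamma).
\]
\end{proposition}

\begin{proof}
By the Courant--Fischer theorem, a real matrix $N$ has $\sigma_2(N)\ge c$ if $\|Nx\|\ge c\|x\|$ on a two-dimensional subspace. It has $\sigma_2(N)\le c$ if $\|Nx\|\le c\|x\|$ on a subspace of codimension at most one.

For a complex vector $a$ let $J_\gamma a=\left[\begin{smallmatrix}\Re a\\ \gamma^{-1}\Im a\end{smallmatrix}\right]$. This defines real-linear bijections $\CC^m\to\RR^{2m}$ and $\CC^k\to\RR^{2k}$ with $M_\gamma J_\gamma=J_\gamma M$. We also note that
\begin{equation}\label{reim}
\|a\|^2-\beta\Re(a^\top a)=(1-\beta)\|\Re a\|^2+(1+\beta)\|\Im a\|^2,\qquad\beta\in\RR.
\end{equation}

\emph{Step 1.} Let $\Delta$ be real with $\Delta Mv=v\ne0$, and let $\gamma\in(0,1]$. For every $w\in\CC v$,
\[
J_\gamma w=J_\gamma\Delta Mw=\diag(\Delta,\Delta)\,M_\gamma J_\gamma w.
\]
So $\|M_\gamma x\|\ge\|x\|/\|\Delta\|$ on the two-dimensional space $J_\gamma(\CC v)$, and $\sigma_2(M_\gamma)\ge1/\|\Delta\|$. This proves $\mu_\RR(M)\le\inf_\gamma\sigma_2(M_\gamma)$.

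\emph{Step 2.} Fix $\tau>\mu_\RR(M)$. We claim that
\[
h(v)=\|Mv\|^2-\tau^2\|v\|^2,\qquad s(v)=(Mv)^\top Mv-\tau^2v^\top v
\]
satisfy \eqref{strict}. Suppose that $h(v)\ge|s(v)|$ for some $v\ne0$. The same inequality then holds for every $w\in\CC v$, and \eqref{reim} with $\beta=-1$ gives
\[
2\big(\|\Re(Mw)\|^2-\tau^2\|\Re w\|^2\big)=h(w)+\Re s(w)\ge0,\qquad w\in\CC v.
\]
Hence $\Re(Mw)\mapsto\Re w$, $w\in\CC v$, is a well-defined linear map of norm at most $1/\tau$ on a subspace of $\RR^k$. Extend it by zero on the orthogonal complement to a matrix $\Delta\in\RR^{m\times k}$. The choices $w=v$ and $w=-\ii v$ show that $\Delta Mv=v$. Thus $\mu_\RR(M)\ge\tau$, a contradiction.

\emph{Step 3.} Take $\beta$ and $W$ from Lemma~\ref{lem:key}, and set $\gamma=\sqrt{(1-\beta)/(1+\beta)}\in(0,1]$. The right-hand side of \eqref{reim} is then $(1-\beta)\|J_\gamma a\|^2$, so
\[
(1-\beta)\big(\|M_\gamma J_\gamma w\|^2-\tau^2\|J_\gamma w\|^2\big)=h(w)-\beta\Re s(w)\le0,\qquad w\in W.
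\]
Since $J_\gamma W$ has codimension at most one, $\sigma_2(M_\gamma)\le\tau$. As $\tau>\mu_\RR(M)$ was arbitrary, $\inf_\gamma\sigma_2(M_\gamma)\le\mu_\RR(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemma~\ref{lem:easy} and Proposition~\ref{prop:real}, with $M=G(z)$, into Proposition~\ref{prop:circle}. This gives (a), the formulas in (b) without the term $\|D\|$ for arbitrary $D$, and the attainment of the maxima. If $D$ is real, then $\|D\|=\mu_\RR(D)\le r_\RR^{-1}$ by Lemma~\ref{lem:easy}(a) and Proposition~\ref{prop:circle}. Including $\|D\|$ therefore does not change the maximum, which proves (b) and (c).
\end{proof}

\begin{remark}
For non-real $D$, the formulas containing $\|D\|$ can fail. Take $n=m=k=1$, $K=1$, $K_y=\ii$ and $L=L_y=0$. Then $G\equiv D=\ii$ and no real $\Delta$ is destabilizing, although $\|D\|=1$.
\end{remark}

\section{Example}\label{sec:ex}
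To illustrate the case $m,k>1$, we take two copies of the network in \cite[Sec.~7.1]{HJW} and weight their outputs by $\Lambda=\diag(2,1)$. In $2\times2$ blocks,
\[
K=-\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad L=\frac12\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad K_y=0,\qquad L_y=-\begin{bmatrix}\Lambda&0\end{bmatrix},\qquad P_0=0.
\]
Then $\sigma(A)=\{\pm\ii/2\}$, $D=0$ and $G(z)=g(z)\Lambda$ with $g(z)=z/(z^2+\frac14)$. On $\partial\DD$ we have $|g|\le\frac43$, with equality at $\pm\ii$. For Euclidean norms this gives $r_\CC=\frac38$.

At $z=\pm1$ the matrix $G(z)$ is real, and $\mu_\RR(G(z))=\frac85$. At all other points of $\partial\DD$ the number $g(z)$ is not real. If $\Delta$ is real and $I-\Delta G(z)$ is singular, then $\Delta\Lambda$ has the two eigenvalues $1/g(z)$ and $1/\overline{g(z)}$. Hence $2\|\Delta\|^2\ge\det(\Delta\Lambda)\ge\frac9{16}$, and so $\mu_\RR(G(z))\le\frac43\sqrt2$. Equality holds at $z=\ii$, because $G(\ii)=-\frac43\ii\Lambda$ and
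\[
\sigma_2\big(G(\ii)_\gamma\big)=\tfrac43\max\{2\gamma,\gamma^{-1}\}.
\]
Since $\frac43\sqrt2>\frac85$, we obtain $r_\RR=3/(4\sqrt2)$. At the optimal value $\gamma=1/\sqrt2$ two singular values cross, and $\sigma_2$ is not differentiable in $\gamma$. The proof of Proposition~\ref{prop:real} needs no separate treatment of such points.

\section{Perspectives}\label{sec:persp}
Section~\ref{sec:mu} concerns an arbitrary complex matrix, so it also applies to the real stability radius of finite-dimensional systems. We have not treated the higher real perturbation values of \cite{BRQ}, and it would be interesting to know whether a quotient argument gives them as well. The same question arises for the real angular stability radius, which is computed in \cite{KMQR} for diagonal and complex symmetric sectorial matrices. Finally, Section~\ref{sec:sol} relies on a single travel time $\ell$, so networks with several velocities need a different reduction.

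\section*{AI disclosure}
This paper, including its proofs, was written by the AI model Claude.

\end{document}
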